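# Sharp sparsity thresholds for dictionary learning from nice distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barak, Kelner and Steurer introduced $(k,\tau)$-nice distributions as a model of sparse, dependent coefficients. Ma, Shi and Steurer gave a polynomial-time algorithm that learns overcomplete dictionaries in this model when the sparsity parameter $\tau$ is a small constant. We determine how large $\tau$ can be, for every moment order $k$ divisible by 4.

For dictionaries with unit columns and spectral norm at most $\sigma$, where $\sigma$ exceeds an absolute constant, the threshold for approximate identifiability is $\tau=(\Theta(1)/(\sigma\sqrt k))^k$. Above it, two distant dictionaries can generate exactly the same sample distribution. The superexponential requirement $\tau\le k^{-\Theta(k)}$ is therefore necessary, and the published sparsity condition needs a further factor $\sigma^{-k}$. The dependence on $k$ persists for dictionaries of bounded norm and arbitrarily small constant coherence.

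For dictionaries with linearly independent columns, the threshold for exact identifiability is $1/(2^{k-3}+1)$, and the 24-cell attains it.

## 1 Introduction

A *dictionary* is a matrix $A\in\mathbb R^{n\times m}$ with unit columns $a_1,\dots,a_m$. In dictionary learning we observe samples $y=Ax$, where $x$ is a random sparse vector, and wish to find the columns up to sign. Many algorithms for this problem assume a specific random model for $x$, together with a dictionary that is square [SWW12] or incoherent [AGM14].

Barak, Kelner and Steurer [BKS15] replaced these assumptions by conditions on the moments of one degree $k$. A random vector $x$ is *$(k,\tau)$-nice* if

$$\mathbb E\,x_i^k=1,\qquad \mathbb E\,x_i^{k/2}x_j^{k/2}\le\tau\quad(i\ne j),\qquad \mathbb E\,x^\alpha=0\quad\text{for every non-square monomial of degree }k .$$

Throughout the paper $k$ is a positive multiple of 4. For other even $k$, the third condition makes the second one vacuous.

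Ma, Shi and Steurer [MSS16] improved the running time in this model from quasi-polynomial to polynomial. Their Theorem 1.7 concerns dictionaries with $\|A\|\le\sigma$. For an accuracy parameter $\eta$, it assumes $k\ge O((\log\sigma)/\eta)$ and $\tau\le k^{-O(k)}$. This sparsity is constant, but the constant is tiny. How far can it be raised?

The evident obstruction is much weaker than the assumption. A scaled Gaussian vector is nice with $\tau=\Theta(2^{-k/2})$, and it hides any orthonormal dictionary. We know of no stronger obstruction in the literature. Minimax lower bounds such as [JEG16], and recent work on nearly parallel columns [Pen26], address a different question, namely rates of estimation from finitely many samples.

We find the true threshold, and it differs sharply between overcomplete and linearly independent dictionaries. Call $A$ and $B$ *$(k,\tau)$-indistinguishable* if there are $(k,\tau)$-nice vectors $x,x'$ such that $Ax$ and $Bx'$ have the same distribution. No amount of data or computation can tell such a pair apart.

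### 1.1 Results for overcomplete dictionaries

**General dictionaries.** Our main result is the following lower bound.

**Theorem 1.1.** *For every $\rho\in(0,1/2]$ there is a constant $C_\rho$ such that the following hold for all $k$ and all $\sigma\ge C_\rho$.*

1. *For $\tau=(C_\rho/(\sigma\sqrt k))^k$, there are $(k,\tau)$-indistinguishable dictionaries $A,B$ of the same size and of norm at most $\sigma$, such that some column $b$ of $B$ satisfies $|\langle a_i,b\rangle|\le\rho$ for all $i$.*
2. *For $\tau=\sigma^2(C_\rho/(\sigma\sqrt k))^k$, there is such a pair with $|\langle a_i,b_j\rangle|\le\rho$ for all $i,j$.*

In the range $k\ge\log\sigma$ considered in [BKS15, MSS16], the factor $\sigma^2$ can be absorbed into the constant.

Theorem 1.1 shows that $k^{-O(k)}$ cannot be relaxed to $k^{-(1/2-\varepsilon)k}$, even for a fixed large $\sigma$. It also shows that [MSS16, Theorem 1.7] fails if the constant in $k^{-O(k)}$ is read as absolute. Section 2.1 gives a short direct counterexample. The qualitative conclusion of that paper, where $\tau$ may depend on $\sigma$ and $\eta$, is unaffected.

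**Incoherent dictionaries.** The dictionaries in Theorem 1.1 have repeated columns when $\sigma$ is large. We can remove this feature at the cost of logarithmic factors in $\sigma$.

**Theorem 1.2.** *There is an absolute constant $c$ with the following property. Let $\rho\in(0,1/2]$, $\sigma\ge3$ and $K=(\rho^{-1}\log\sigma)^c$, and suppose that $\sigma\ge K$. For every $k$ and $\tau=\sigma^2(K/(\sigma\sqrt k))^k$, there are $(k,\tau)$-indistinguishable dictionaries $A,B$ of norm at most $\sigma$ such that any two columns of $[A\ B]$ have inner product at most $\rho$ in absolute value.*

In both theorems the coefficient distributions are finitely supported, and *every* mixed moment of degree $k$ is at most $\tau$. The dimension can be made arbitrarily large: take a direct sum of copies, activate one copy at random, and rescale. This also makes the fraction of nonzero coefficients arbitrarily small.

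**A matching upper bound.** Part 1 of Theorem 1.1 is tight up to the constant.

**Theorem 1.3.** *Let $\delta\le1/3$ and $\tau\le(\delta/(\sigma\sqrt k))^k$. If $A,B$ have norm at most $\sigma$ and are $(k,\tau)$-indistinguishable, then for every column $a$ of $A$ there is a column $b$ of $B$ with*
$$\sqrt{1-\langle a,b\rangle^2}\le 3\delta^2/\sqrt k .$$

This theorem needs no lower bound on $k$ in terms of $\sigma$. It is information-theoretic, and we make no new claim about running time. Proposition 7.2 does show that the sum-of-squares reduction of [BKS15], from dictionary learning to noisy tensor decomposition, remains valid up to the same threshold. We leave open the threshold for overcomplete dictionaries whose norm lies between $1$ and the constant of Theorem 1.1.

### 1.2 Linearly independent dictionaries

For square dictionaries, Mesters and Zwiernik [MZ24] prove identifiability from sign-symmetric moments under a genericity condition. Under niceness we obtain the exact worst-case threshold, with no assumption on norm or conditioning.

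**Theorem 1.4.** *Let $\tau_k=1/(2^{k-3}+1)$. Suppose that $A$ and $B$ each have linearly independent columns, that $x,x'$ are $(k,\tau)$-nice with $\tau<\tau_k$, and that $Ax$ and $Bx'$ have the same $k$-th moments. Then $A$ and $B$ have the same columns up to sign and order.*

*Conversely, the $4\times4$ identity is $(k,\tau_k)$-indistinguishable from an orthogonal matrix with entries $\pm1/2$.*

Thus the critical value of $\tau^{1/k}$ tends to $1/2$ for linearly independent columns. With a large enough constant amount of overcompleteness, it falls to $\Theta(k^{-1/2})$.

## 2 Techniques

### 2.1 Hiding a dictionary in noise

A nice distribution may contain dense noise whose coordinates have size $\theta=\tau^{1/k}$. The contribution of this noise to $\mathbb E\langle y,u\rangle^k$ can reach roughly $(\theta\sigma\sqrt k)^k$, while a column contributes $1$. This suggests the threshold. However, the noise also passes through $A$, so it may reveal the dictionary. By Theorem 1.4, it does so when the columns are independent and $\tau<\tau_k$.

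Here is a simple case in which it does not. Let $A$ consist of $L=\sigma^2$ copies of each of $e_1,e_2\in\mathbb R^2$. Choose a column uniformly and give it an $N(0,1)$ coefficient. Give the other copies of that vector coefficient $0$, and give the copies of the other vector independent $N(0,1/L)$ coefficients. Then $Ax\sim N(0,\mathrm{Id}_2)$, and the same is true for every rotation of $A$. For $g\sim N(0,1)$,
$$\mathbb E\,x_i^k\ge\tfrac1{2L}\,\mathbb E g^k,\qquad \mathbb E\,x_i^{k/2}x_j^{k/2}\le L^{-1-k/4}\,\mathbb E g^k .$$
After rescaling, $x$ is nice with $\tau=2\sigma^{-k/2}$. For $k=\Theta(\log\sigma)$ and $\sigma\to\infty$, this is smaller than $k^{-ck}$ for every constant $c$.

The example has the wrong power of $\sigma$ and gives no factor $k^{-k/2}$. To obtain that factor at bounded norm, we use noise with bounded coordinates in dimension $\Theta(k)$.

### 2.2 Matching the moments

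Our dictionaries list orthonormal bases of certain subspaces $E_s$, with projectors $P_s$. Noise that is rotationally invariant inside each subspace does not depend on the chosen bases. Its $k$-th moment is a polynomial in the quadratic forms $\|P_su\|^2$.

We construct subspaces for which *every* power $\langle a,u\rangle^k$ is such a polynomial, with coefficients of the required size. Bounded norm allows only $O(n)$ subspaces, so the forms $\|P_su\|^2$ span only a small part of the space of quadratics. We use frame vectors joined along an expander, a design introduced for phase retrieval by Alexeev, Bandeira, Fickus and Mixon [ABFM14]. The new step is a quantitative algebraic statement about this design. We prove it by rewriting a product one factor at a time while limiting the load on each vertex.

### 2.3 Matching the distributions

Equal moments do not give equal distributions. We lift the remaining discrepancy to coefficient space, using the flat representations of Kashin [Kas77, LV10]. We then cancel the moments of the lift by moving mass along the kernel of the dictionary, which the samples cannot detect. Finally we add the same positive measure to both models, to make their non-square moments vanish.

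### 2.4 Reflection groups

When the columns are independent, changing the sign of a coefficient is a reflection that preserves the $k$-th moments of $y$. Two competing dictionaries therefore generate a compact reflection group. The classification of these groups reduces Theorem 1.4 to four inequalities in dimensions at most 4.

## 3 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the spectral norm of a matrix. We write $\mathrm{sym}$ for the average over permutations of the modes of a tensor. For an index string $I$, let $e_I$ be the corresponding basis tensor and $\alpha(I)$ the vector of multiplicities. There are $j!/\alpha!$ strings of length $j$ and type $\alpha$, and $e^\alpha$ denotes $e_I$ for any one of them. In $N$ variables there are at most $(e(1+N/k))^k$ types of degree at most $k$.

### 3.1 Measures

For a signed measure $\mu$, let $|\mu|$ be its total variation and let $\mathsf M(\mu)=\int z^{\otimes k}d\mu(z)$. We write $U_*\mu$ for the image of $\mu$ under a map $U$. We write $\mu\sim\mu'$ if the two measures give the same integral to every continuous $\varphi$ that satisfies $\varphi(tz)=t^k\varphi(z)$ for all real $t$.

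**Lemma 3.1.** *Let $\nu,\nu'$ be finite positive measures of compact support with $A_*\nu\sim B_*\nu'$. Then there are finitely supported random vectors $x,x'$ with $k$-th moments $\mathsf M(\nu),\mathsf M(\nu')$ such that $Ax$ and $Bx'$ have the same distribution.*

*Proof.* Move each point $z$ of $\nu$ with $Az\ne0$ to $\pm z/\|Az\|$, with a random sign, and multiply its weight by $\|Az\|^k$. Treat $\nu'$ in the same way. The moments are unchanged, and the two images now agree away from the origin. Add mass at the origin so that both measures have the same total mass $w>0$. Divide them by $w$ and dilate them by $w^{1/k}$.

The resulting random vectors can be coupled so that $Ax=Bx'$. The mean of $(x^{\otimes k},x'^{\otimes k})$ lies in the convex hull of its values, so Carathéodory's theorem gives a finitely supported coupling with the same moments. ∎

### 3.2 Adaptive lifting

Let $G:\mathbb R^N\to\mathbb R^n$ be linear. Suppose that each index string $I$ is assigned a right inverse $K_I$ of $G$ with norm at most $R$. We lift a tensor $F\in(\mathbb R^n)^{\otimes j}$ one mode at a time. Before step $t$ the tensor has the form $\sum_{I\in[N]^{t-1}}e_I\otimes F_I$, and step $t$ applies $K_I$ to the first mode of $F_I$.

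The summands are orthogonal and $GK_I=\mathrm{Id}$. Hence the final tensor $\mathcal KF$ satisfies
$$G^{\otimes j}\mathcal KF=F,\qquad \|\mathcal KF\|\le R^j\|F\|. \tag{3.1}$$
Put $\ell=G^{\mathsf T}u$. Grouping the entries of $\mathcal KF$ by type and applying Cauchy–Schwarz gives
$$\langle F,u^{\otimes j}\rangle=\sum_\alpha c_\alpha\ell^\alpha,\qquad |c_\alpha|\le R^j\sqrt{j!}\,\|F\|. \tag{3.2}$$
In the other direction, a monomial $\ell^\alpha$ of degree $j$ is represented by the tensor $G^{\otimes j}\mathrm{sym}(e^\alpha)$, and
$$\|G^{\otimes j}\mathrm{sym}(e^\alpha)\|\le\|G\|^j\sqrt{\alpha!/j!}. \tag{3.3}$$

## 4 Indistinguishable overcomplete dictionaries

Sections 4–6 use an integer parameter $r\ge2$. In these sections $C$ denotes a quantity of the form $r^{O(1)}$, independent of all other parameters, whose value may change from line to line. Both lower bounds follow from the next theorem, in which the bases are arbitrary.

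**Theorem 4.1.** *For all $r$ and $k$ there are $r$-dimensional subspaces $E_1,\dots,E_M$ of some $\mathbb R^n$, with $M\le Ck$ and $\|\sum_sP_s\|\le C$, that have the following property. Let each of $A$ and $B$ list $L$ orthonormal bases of $E_1$, then $L$ orthonormal bases of $E_2$, and so on. If $A$ and $B$ differ in $J\ge1$ columns, then they are $(k,\tau)$-indistinguishable for*
$$\tau=J\,\big(C/\sqrt{Lk}\big)^k .$$
*The coefficient distributions are finitely supported, and all their mixed moments of degree $k$ are at most $\tau$.*

Let $N=Mr$. Identify $\mathbb R^N$ with the external direct sum $\bigoplus_sE_s$ by means of fixed orthonormal bases. Let $U:\mathbb R^N\to\mathbb R^n$ add the summands, so that $UU^{\mathsf T}=\sum_sP_s$. The first of two propositions supplies the subspaces.

**Proposition 4.2.** *The subspaces can be chosen with the following properties.*

1. *$k/C\le N\le Ck$ and $\|U\|\le C$.*
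2. *For every set $Z$ of at most $N/C$ coordinates, $U$ has a right inverse of norm at most $C$ whose image vanishes on $Z$.*
3. *For every unit vector $a\in\mathbb R^n$,*
$$\langle a,u\rangle^k=\sum_\beta c_\beta\prod_s\|P_su\|^{2\beta_s},\qquad\sum_\beta|c_\beta|\le(C\sqrt k)^k,$$
*where every $\beta$ has degree $k/2$ and satisfies $\beta_s\le C$ and $\beta_s<k/2$ for all $s$.*

The coefficient space is $\mathbb R^m=(\mathbb R^N)^L$. It is a sum of $ML$ spaces of dimension $r$, which we call *slots*. Let $\Sigma:\mathbb R^m\to\mathbb R^N$ add the $L$ copies, and put $\bar U=U\Sigma$. A choice of orthonormal basis in each slot gives coordinates on $\mathbb R^m$. In these coordinates, the matrix of $\bar U$ is the corresponding dictionary.

Let $\Gamma$ be the product of the orthogonal groups of the slots. A positive measure is *$\varepsilon$-neutral* if its moment tensor is $\Gamma$-invariant and has entries at most $\varepsilon$. By invariance, the entries do not depend on the chosen bases, and the non-square entries vanish. The second proposition says that a difference of neutral measures can imitate any single sample.

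**Proposition 4.3.** *Let $\varepsilon=(C/\sqrt{Lk})^k$. For every unit vector $a\in\mathbb R^n$ there are compactly supported $\varepsilon$-neutral measures $\mu_a^+,\mu_a^-$, whose moment tensors have the same diagonal, such that*
$$\bar U_*\mu_a^+\sim\delta_a+\bar U_*\mu_a^- .$$

We first deduce the theorems from these propositions.

*Proof of Theorem 4.1.* Let $(p_i)$ and $(p_i')$ be the bases of $\mathbb R^m$ that correspond to $A$ and $B$. Define
$$\nu=\sum_i\delta_{p_i}+\sum_{i:\,a_i\ne b_i}(\mu_{a_i}^-+\mu_{b_i}^+),\qquad \nu'=\sum_i\delta_{p'_i}+\sum_{i:\,a_i\ne b_i}(\mu_{a_i}^++\mu_{b_i}^-).$$
Proposition 4.3 gives $\bar U_*\nu\sim\bar U_*\nu'$. The second sums in $\nu$ and $\nu'$ are $2J\varepsilon$-neutral. They have the same diagonal, which is constant within each slot.

For each slot, add to both measures the multiple of the uniform measure on its unit sphere that raises this diagonal value to $2J\varepsilon$. By Hölder's inequality, this increases each mixed moment by at most $2J\varepsilon$.

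Now write $\nu$ in the basis $(p_i)$ and $\nu'$ in the basis $(p'_i)$. Every pure moment equals $1+2J\varepsilon$, every mixed moment is at most $4J\varepsilon$, and every non-square moment vanishes. Divide by $1+2J\varepsilon$ and apply Lemma 3.1. ∎

*Proof of Theorems 1.1 and 1.2.* Suppose that $r\ge c'\rho^{-2}\log(L'/\rho)$ for a large absolute constant $c'$. We claim that one can choose $L'$ orthonormal bases of each $E_s$ so that all the chosen vectors have pairwise inner products at most $\rho$ in absolute value.

Choose the bases one at a time. When a basis of $E_s$ is due, the earlier vectors $w$ satisfy $\sum_w\|P_sw\|^2\le CL'r$. At most $CL'r/\rho^2$ of them have $\|P_sw\|>\rho$, and the others cannot violate the bound. A uniformly random basis violates the bound against a given $w$ with probability at most $2re^{-r\rho^2/2}$. A union bound proves the claim.

For Theorem 1.1, take $L'=2$, so that $r$ depends only on $\rho$. Take $L=\lfloor\sigma^2/C\rfloor\ge1$. Then the dictionaries of Theorem 4.1 have norm at most $\sigma$. Let $A$ use the first basis of each subspace $L$ times. For part 1, obtain $B$ by switching one slot to the second basis, so that $J=r$. For part 2, switch all slots, so that $J\le Ck\sigma^2\le\sigma^2(2C)^k$.

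For Theorem 1.2, take $r=\Theta(\rho^{-2}\log(\sigma/\rho))$, the same formula for $L$, and $L'=2L$. Give half of the bases of each subspace to $A$ and half to $B$. Again $J\le Ck\sigma^2$, and now $C=(\rho^{-1}\log\sigma)^{O(1)}$. ∎

## 5 Subspaces that generate all forms

In this section we prove Proposition 4.2.

**Blocks.** A *block* is a space $W\cong\mathbb R^{2r}$ together with the following list of subspaces. For each vector $w\in\{e_i\}\cup\{(e_i+e_j)/\sqrt2: i<j\}$, extend $w$ to an orthonormal family of $r+1$ vectors, and list the spans of all its $r$-element subsets. The matrix $ww^{\mathsf T}$ is a linear combination of the resulting projectors, with coefficients of absolute sum at most 3.

Consequently, every quadratic form of bounded norm on $W$ is a combination of the forms $\|P_su\|^2$, with coefficients of absolute sum at most $C$. Also $P_W\preceq\sum_sP_s\preceq CP_W$, where the sum is over the block.

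We list every subspace twice. A term $\|P_su\|^k$ can then be written using two different indices, because $k\ge4$. So the condition $\beta_s<k/2$ needs no further attention.

If $k$ is below an absolute constant, a single block with $W=\mathbb R^n$ suffices. Part 1 is immediate. Part 2 holds with $N/C<1$. Part 3 follows by expanding $\langle a,u\rangle^2$ and raising the result to the power $k/2$. From now on assume that $k$ is large.

**The graph.** There is an absolute constant $\Delta$ such that, for all large $V$, some connected graph on $[V]$ of maximum degree at most $\Delta$ has an edge between any two disjoint sets of size at least $V/8$. A constant power of an expander has this property [HLW06].

In such a graph, every set of at least $V/2$ vertices contains a connected set of size at least $V/4$. Otherwise its components could be split into two groups, each of size at least $V/8$. We take $V=16n_0$ with $n_0=\lfloor k/(160\Delta)\rfloor$, so that $10\Delta\le k/V\le20\Delta$.

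**The frame.** Let $f_v\sim N(0,\mathrm{Id}_{n_0}/n_0)$ independently for $v\in[V]$. With probability $1-o(1)$, the matrix with these columns has norm at most 6, the vectors have lengths in $[0.9,1.1]$, and their pairwise inner products are at most $0.1$ in absolute value.

We also need robustness to erasures in the sense of [FM12]. Fix a set $S$ of $V/8=2n_0$ vertices and a unit vector $u$. Then $\sum_{v\in S}\langle f_v,u\rangle^2\le(7\epsilon)^2$ has probability at most $O(\epsilon)^{2n_0}$. Take a union bound over the at most $2^{16n_0}$ sets and an $\epsilon$-net of size $(3/\epsilon)^{n_0}$. For a small absolute constant $\epsilon$, we can therefore fix the vectors so that, in addition,
$$\sum_{v\in S}f_vf_v^{\mathsf T}\succeq\epsilon^2\,\mathrm{Id}\qquad\text{whenever }|S|\ge V/8. \tag{5.1}$$

Let $\mathbb R^n=\mathbb R^{n_0}\otimes\mathbb R^r$. For every edge $vw$, form a block on $\mathrm{span}(f_v,f_w)\otimes\mathbb R^r$. The subspaces $E_s$ are those of all these blocks.

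*Proof of Proposition 4.2.* The projector onto the block of $vw$ is within constant factors of $(f_vf_v^{\mathsf T}+f_wf_w^{\mathsf T})\otimes\mathrm{Id}$ in the semidefinite order. The graph has bounded degree, so part 1 follows.

For part 2, let $|Z|\le V/4$ and discard every block that owns a coordinate in $Z$. At least $V/2$ vertices keep an incident block. By (5.1), the remaining columns of $U$ have least singular value $\Omega(1)$. Their pseudo-inverse is the required right inverse.

For part 3, let $G$ have columns $f_v\otimes e_j$, and put $\ell=G^{\mathsf T}u$. The *load* of a vertex $v$ in a monomial $\ell^\alpha$ is the number of factors of the form $\ell_{v,j}$. By (5.1), $G$ has a right inverse of norm $O(1)$ supported on any set of at least $V/8$ vertices. We proceed in three steps.

*Step 1: spread the factors.* Lift $a^{\otimes k}$ adaptively, using only vertices whose current load is below $\Lambda=\lceil4k/(3V)\rceil$. At least $V/4$ vertices are always available. By (3.2), this writes $\langle a,u\rangle^k$ as a combination of at most $C^k$ monomials, with coefficients at most $(C\sqrt k)^k$ and loads at most $\Lambda\le3k/(2V)$.

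In each monomial, at least $(k-\Delta V)/\Lambda\ge V/2$ vertices have load at least $\Delta$. These vertices contain a connected set $S$ of size at least $V/4$.

*Step 2: move all factors into $S$.* Set aside $\Delta$ factors at each vertex of $S$, and let $\ell^{\alpha'}$ be the product of the remaining factors. Lift $\ell^{\alpha'}$ adaptively, using only vertices of $S$ whose new load is below $\lceil8k/V\rceil$. At least $V/8$ vertices are always available. By (3.2) and (3.3), the new coefficients are at most $C^k\sqrt{\alpha'!}$. Since $\alpha'!\le\Lambda^k$, this step costs only a factor $C^k$.

*Step 3: pair the factors.* Every monomial is now supported on a connected set $S$. Its loads on $S$ lie between $\Delta$ and $O(1)$, and their sum is even. Choose a set of edges in a spanning tree of $S$ whose degree at each vertex has the same parity as the load. Such a set is found by working inward from the leaves.

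Along each chosen edge, pair one factor from each endpoint. This uses at most $\Delta$ factors per vertex. Pair the remaining factors within their vertices. Each pair is a quadratic form of bounded norm on an incident block, and each block receives $O(1)$ pairs. Expanding every pair in the forms $\|P_su\|^2$ costs a further factor $C^k$ and proves part 3. ∎

## 6 Imitating a sample by neutral measures

In this section we prove Proposition 4.3. The first lemma fixes the scale of the construction.

**Lemma 6.1.** *There is a number $\Theta$ with $1/\sqrt k\le\Theta\le C/\sqrt k$ such that every unit vector of $\mathbb R^n$ has a preimage under $U$ in the cube $Q=[-\Theta,\Theta]^N$.*

Put $\theta=\Theta/\sqrt L$. Define $\iota:\mathbb R^N\to\mathbb R^m$ by $\iota z=(z/L,\dots,z/L)$, so that $\bar U\iota=U$. The next three lemmas match the moments, correct the distribution, and restore neutrality.

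**Lemma 6.2.** *For every unit vector $a$ there are compactly supported $(C\theta)^k$-neutral measures $\lambda^\pm$, whose moment tensors have the same diagonal, such that*
$$\mathsf M(\bar U_*\lambda^+)-\mathsf M(\bar U_*\lambda^-)=a^{\otimes k},\qquad\int\|\bar Ux\|^kd\lambda^\pm\le C^k .$$

**Lemma 6.3.** *Let $\kappa$ be a signed measure on $Q$ with $U^{\otimes k}\mathsf M(\kappa)=0$. There is a signed measure $\kappa'$ on $Q$ with $U_*\kappa'=0$, $\mathsf M(\kappa')=\mathsf M(\kappa)$ and $|\kappa'|\le C^k|\kappa|$.*

**Lemma 6.4.** *For every finite positive measure $\kappa$ on $Q$ there is a finitely supported positive measure $\gamma$ such that $\iota_*\kappa+\gamma$ is $|\kappa|(C\theta)^k$-neutral.*

*Proof of Proposition 4.3.* Take $\lambda^\pm$ from Lemma 6.2. By radial rescaling, $\delta_a-\bar U_*(\lambda^+-\lambda^-)\sim\zeta$ for a signed measure $\zeta$ on the unit sphere with $|\zeta|\le C^k$ and $\mathsf M(\zeta)=0$.

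Lift $\zeta$ to a measure $\kappa$ on $Q$ by sending each point to its shortest preimage in $Q$. Take $\kappa'$ from Lemma 6.3, and split $\kappa-\kappa'$ into its positive and negative parts $\kappa^\pm$. Then
$$U_*(\kappa^+-\kappa^-)=\zeta,\qquad\mathsf M(\kappa^+)=\mathsf M(\kappa^-),\qquad|\kappa^\pm|\le C^k .$$
Because $\kappa^+$ and $\kappa^-$ have equal moments, one measure $\gamma$ from Lemma 6.4 serves both. The measures $\mu_a^\pm=\lambda^\pm+\iota_*\kappa^\pm+\gamma$ have the required properties. ∎

*Proof of Lemma 6.1.* Let $u$ be a unit vector and $w=U^{\mathsf T}u$. Delete the $\lfloor N/C\rfloor$ largest coordinates of $w$. The remaining vector has Euclidean norm at least $1/C$ by Proposition 4.2(2), and its coordinates are at most $C\|w\|_1/N$. Hence $C^{-2}\le C\|w\|_1^2/N$, which gives $\|U^{\mathsf T}u\|_1\ge\sqrt k/C$. The support function of $UQ$ is $\Theta\|U^{\mathsf T}u\|_1$, so $UQ$ contains the unit ball. ∎

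*Proof of Lemma 6.2.* In slot $(s,l)$, let $\xi_{s,l}$ be an independent uniform vector of length $\theta$. For $t\in[0,1]^M$, let $\pi_t$ be the law of $(\sqrt{t_s}\,\xi_{s,l})_{s,l}$. This measure is $\theta^k$-neutral, and $\mathsf M(\pi_t)$ is a homogeneous polynomial of degree $k/2$ in $t$.

The coefficient of $t^\beta$ is extracted by taking $\beta_s$ forward differences of step $1/\beta_s$ in each variable $t_s$. It is therefore the moment tensor of a signed combination $\lambda_\beta$ of the measures $\pi_t$. The weights in this combination have absolute sum at most $2^{k/2}\beta^\beta/\beta!\le(2e)^{k/2}$.

By independence and rotational invariance,
$$\int\langle\bar Ux,u\rangle^kd\lambda_\beta=\frac{k!}{(2\beta)!}\prod_s\mathbb E\Big\langle\sum_l\xi_{s,l},u\Big\rangle^{2\beta_s}=\omega_\beta\prod_s\|P_su\|^{2\beta_s}$$
for a number $\omega_\beta$. If all $\beta_s\le C$, then Jensen's inequality gives
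$$\omega_\beta\ge\frac{k!}{(2\beta)!}\Big(\frac{L\theta^2}r\Big)^{k/2}\ge(\sqrt k/C)^k .$$
With the coefficients of Proposition 4.2(3), put $\lambda=\sum_\beta(c_\beta/\omega_\beta)\lambda_\beta$. This is a combination of the measures $\pi_t$ of total absolute weight at most $C^k$, and $\mathsf M(\bar U_*\lambda)=a^{\otimes k}$. Let $\lambda^+$ and $\lambda^-$ collect its positive and negative terms. The diagonal entries of $\mathsf M(\pi_t)$ involve only the monomials $t_s^{k/2}$. Since $\beta_s<k/2$, the diagonal of $\mathsf M(\lambda)$ vanishes.

Finally, let $x\sim\pi_t$ and $z=\Sigma x$. Hoeffding's lemma gives $\mathbb Ee^{\langle z,w\rangle}\le e^{\Theta^2\|w\|^2/2}$. Averaging over $w\sim N(0,\mathrm{Id}/(2\Theta^2))$ gives $\mathbb Ee^{\|z\|^2/(4\Theta^2)}\le2^{N/2}$. Thus $\mathbb E\|z\|^k\le O(\Theta^2(N+k))^{k/2}\le C^k$. Since $\|U\|\le C$, the last assertion follows. ∎

*Proof of Lemma 6.3.* By scaling, assume $\Theta=1$ and $|\kappa|=1$. The entries of $F=\mathsf M(\kappa)$ are then at most 1 in absolute value, so
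$$\sum_I\alpha(I)!\,F_I^2\le\sum_{|\alpha|=k}k!\le C^kk! . \tag{6.1}$$

Choose an integer $\Lambda\le C$ so large that Proposition 4.2(2) applies to all sets of at most $k/\Lambda$ coordinates. For a string $I$, let $K_I$ be a right inverse of $U$ that avoids the coordinates occurring at least $\Lambda$ times in $I$. Put $F_0=F$. Obtain $F_t$ from $F_{t-1}$ by applying $K_IU$ to mode $t$, where $I$ is the string of the first $t-1$ indices. Then $F_k=\mathcal KU^{\otimes k}F=0$, so
$$F=\sum_{t=1}^kG_t,\qquad G_t=F_{t-1}-F_t .$$

The tensor $G_t$ has three properties.

- Its mode $t$ lies in $\ker U$.
- On its support, no index occurs more than $\Lambda$ times among the first $t-1$.
- For each fixed string $I_{>t}$ of the last $k-t$ indices, the slice of $G_t$ has norm at most $C^k$ times that of the slice of $F$.

Let $I'$ be $I$ with position $t$ removed. On the support of $G_t$ we have $\alpha(I')!\le(2\Lambda)^k\alpha(I_{>t})!$. The third property and (6.1) therefore give
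$$\sum_I\alpha(I')!\,G_t(I)^2\le C^kk! .$$
Symmetrize the tensors $G_t$ and group their terms by the type of $I'$. By Cauchy–Schwarz,
$$F=\sum_{|\alpha|=k-1}\mathrm{sym}(w_\alpha\otimes e^\alpha),\qquad w_\alpha\in\ker U,\qquad\|w_\alpha\|\le C^kk!/\alpha! .$$

Fix $\alpha$ with $w_\alpha\ne0$. Let $h_1=w_\alpha/\|w_\alpha\|$, and let $h_2,\dots,h_k$ consist of $\alpha_i$ copies of $e_i/\alpha_i$ for each $i$. Consider the convolution of the $k$ measures $\delta_{h_j/2}-\delta_{-h_j/2}$. It is supported on $Q$, has total variation at most $2^k$, and has moment tensor $k!\,\mathrm{sym}(h_1\otimes\dots\otimes h_k)$. Its image under $U$ is zero because $Uh_1=0$.

Multiply this measure by $\|w_\alpha\|\alpha^\alpha/k!\le(eC)^k$. The sum over the at most $C^k$ types $\alpha$ is the required $\kappa'$. ∎

*Proof of Lemma 6.4.* Let $\pi_0$ be the law of the first $r$ coordinates of a uniform unit vector in $\mathbb R^{r+1}$. Let $\pi$ be the product of copies of $\pi_0$ over all slots, which is a $1$-neutral measure.

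The moment tensors of finitely supported positive measures form a closed cone, whose dual is the cone of nonnegative forms of degree $k$. It suffices to show that $|\kappa|(C\theta)^k\mathsf M(\pi)-\mathsf M(\iota_*\kappa)$ lies in the former cone. Every point $x$ of $\theta^{-1}\iota Q$ has norm at most $\sqrt{r/L}$ in each slot. So it suffices to prove, for such $x$ and every form $q$ of degree $k$, that
$$|q(x)|\le C^k\|q\|_{L^1(\pi)} . \tag{6.2}$$

Let $\mathcal H_j$ be the space of polynomials on $\mathbb R^r$ of degree at most $j$ that are orthogonal in $L^2(\pi_0)$ to all polynomials of lower degree. On the sphere of $\mathbb R^{r+1}$ these are spherical harmonics of degree $j$. Hence $f\in\mathcal H_j$ is bounded by $(r+1)^{j/2}\|f\|_{L^2}$ on the unit ball. Chebyshev's bound on leading coefficients, applied along lines, shows that the degree-$j$ part of $f$ satisfies
$$|f^{\rm top}(w)|\le\big(2\sqrt{r+1}\,\|w\|\big)^j\|f\|_{L^2}.$$

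Expand $q$ in tensor products of the spaces $\mathcal H_j$. Since $q$ is homogeneous, it is the sum of the top parts of the components of total degree $k$. There are at most $\binom{ML+k}k\le(CL)^k$ of these. By Cauchy–Schwarz,
$$|q(x)|\le(CL)^{k/2}(C/\sqrt L)^k\|q\|_{L^2}\le C^k\|q\|_{L^2}.$$

To pass to $L^1$ we use the usual proof of hypercontractivity [O'D14]. Let $T$ multiply $\mathcal H_j$ by $(4\sqrt{r+1})^{-j}$. If $f$ has mean $c$ and variance $b^2$, then $Tf=c+g$ with $\mathbb Eg=0$ and $|g|\le b/3$. Therefore
$$\mathbb E(Tf)^4\le c^4+\tfrac23c^2b^2+\tfrac4{27}|c|b^3+\tfrac1{81}b^4\le(c^2+b^2)^2 .$$
This $L^2\to L^4$ bound tensorizes by Minkowski's inequality, so $\|q\|_{L^4}\le C^k\|q\|_{L^2}$. Hölder's inequality $\|q\|_{L^2}^3\le\|q\|_{L^1}\|q\|_{L^4}^2$ now gives (6.2). ∎

## 7 Identifiability below the threshold

In this section $h=k/2$ and $\theta=\delta/(\sigma\sqrt k)$, and $\|\cdot\|_h$ is the $L^h$ norm of a random variable. A nice vector with $\tau\le\theta^k$ satisfies $\|x_ix_j\|_h\le\theta^2$ for $i\ne j$.

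A monomial of degree $k$ whose exponents are at most $h$ is a product of $h$ such pairs: sort its indices and pair position $t$ with position $t+h$. By Hölder's inequality, its expectation is at most $\theta^k$.

**Lemma 7.1.** *Let $x$ be $(k,\theta^k)$-nice and let $\|v\|\le\sigma$. Then $\|x_i\sum_{j\ne i}v_jx_j\|_h\le\theta\delta$ for every $i$. Moreover,*
$$\langle v,x\rangle^2\le\max_jv_j^2x_j^2+D$$
*for a nonnegative random variable $D$ with $\|D\|_h\le2\delta^2$.*

*Proof.* Expand the $h$-th powers of $x_i\sum_{j\ne i}v_jx_j$ and of $D_1=\sum_{i\ne j}v_iv_jx_ix_j$. Only square monomials contribute to the expectations. These have nonnegative coefficients and exponents at most $h$. Comparison with independent random signs bounds the two expectations by $\theta^k(h-1)!!\,\sigma^h$ and $\theta^k(k-1)!!\,\sigma^k$. This proves the first claim and gives $\|D_1\|_h\le\delta^2$.

Let $D_2=(\sum_{i\ne j}v_i^2v_j^2x_i^2x_j^2)^{1/2}$. The triangle inequality in $L^{h/2}$ gives $\|D_2\|_h\le\theta^2\sigma^2\le\delta^2$. Nonnegative numbers $t_j$ with sum $S$ satisfy $(S-\max_jt_j)^2\le S^2-\sum_jt_j^2$. Thus $\sum_jv_j^2x_j^2\le\max_jv_j^2x_j^2+D_2$, and we can take $D=|D_1|+D_2$. ∎

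*Proof of Theorem 1.3.* Couple the two models so that $y=Ax=Bx'$. Let $a=a_1$, $v=B^{\mathsf T}a$ and $\eta=\min_j(1-v_j^2)^{1/2}$. We may assume $\eta>0$. For a unit vector $u$, define
$$R_u=x_1\big(\langle y,u\rangle-\langle a,u\rangle x_1\big),\qquad R'_{j,u}=x'_j\big(\langle y,u\rangle-\langle b_j,u\rangle x'_j\big).$$
By Lemma 7.1, both have $L^h$ norm at most $\theta\delta\le\delta^2/2$.

From $x_1^2=x_1\langle y,a\rangle-R_a$ we get $x_1^2\le\langle y,a\rangle^2+2|R_a|$. Since $\langle y,a\rangle=\langle v,x'\rangle$, Lemma 7.1 gives
$$x_1^2\le\max_j\min\{x_1^2,\,v_j^2x_j'^2\}+D',\qquad\|D'\|_h\le3\delta^2 . \tag{7.1}$$

For each $j$, choose a unit vector $u\perp a$ with $\langle b_j,u\rangle\ge\eta$. Then
$$\langle b_j,u\rangle\,x_1x_j'^2=x'_jR_u-x_1R'_{j,u}.$$
Dividing by $\max\{|x_1|,|x'_j|\}$ gives $\eta|x'_j|\min\{|x_1|,|x'_j|\}\le|R_u|+|R'_{j,u}|$. Since $|v_j|\le1$, it follows that
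$$\big\|\min\{x_1^2,v_j^2x_j'^2\}\big\|_h\le2|v_j|\theta\delta/\eta .$$

The $h$-th power of a maximum is at most the sum of the $h$-th powers, and $(\sum_j|v_j|^h)^{1/h}\le\sigma$. Taking norms in (7.1) therefore yields
$$1\le\frac{2\delta^2}{\eta\sqrt k}+3\delta^2 .$$
For $\delta\le1/3$ this gives $\eta\le3\delta^2/\sqrt k$. ∎

The reduction in [BKS15] compares the moment polynomial with $\sum_i\langle a_i,u\rangle^k$ by a sum-of-squares inequality. The following form of that estimate reaches the threshold. We write $f\preceq g$ if $g-f$ is a sum of squares.

**Proposition 7.2.** *If $\|A\|\le\sigma$, $\delta\le1$, and $x$ is $(k,\theta^k)$-nice, then*
$$0\preceq\mathbb E\langle Ax,u\rangle^k-\sum_i\langle a_i,u\rangle^k\preceq2\delta^4\|u\|^k .$$

*Proof.* Put $v=A^{\mathsf T}u$, so that $\|v\|^2\preceq\sigma^2\|u\|^2$ and $v_i^2\preceq\|u\|^2$. The difference is a nonnegative combination of square monomials in $v$. Those with all exponents at most $h$ contribute at most $\theta^k(k-1)!!\,\|v\|^k\preceq\delta^k\|u\|^k$.

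Every other monomial has one exponent $k-2j>h$ with $j\ge1$. By Hölder's inequality, the corresponding moment of $x$ is at most $\theta^{4j}$. These monomials contribute at most
$$\sum_{1\le j<k/4}\binom k{2j}(2j-1)!!\,\theta^{4j}\|v\|^{2j}\sum_iv_i^{k-2j}\preceq\sigma^2\big(e^{\delta^4/(2\sigma^2)}-1\big)\|u\|^k\preceq\delta^4\|u\|^k .\qquad∎$$

## 8 Dictionaries with linearly independent columns

In this section we prove Theorem 1.4. As before, $h=k/2$. We use two published facts.

- If a set of orthogonal reflections generates an infinite irreducible group on $\mathbb R^s$, then the closure of that group is $O(s)$ [EP77].
- In a finite irreducible reflection group of rank at least 3, the absolute cosines between non-parallel roots all lie in $\{0,\frac12,\frac1{\sqrt2}\}$, or all lie in $\{0,\frac12,\frac\phi2,\frac1{2\phi}\}$, where $\phi$ is the golden ratio. In rank 3 the value $\phi/2$ occurs only for the icosahedral group, whose only invariant quartics are the multiples of $\|y\|^4$. These statements follow from the classification [Hum90, Chapters 2–3].

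Given a distribution over orthonormal bases $(w_i)$ of $\mathbb R^s$, define for even $j$
$$N_j(y)=\mathbb E_w\sum_{i<i'}\langle w_i,y\rangle^j\langle w_{i'},y\rangle^j,\qquad P_j(y)=\mathbb E_w\sum_i\langle w_i,y\rangle^{2j}.$$
For unit $y$ we have $P_2=1-2N_2$.

**Proposition 8.1.** *The inequality $N_h\ge\tau_k\frac{s-1}2P_h$ holds on all of $\mathbb R^s$ in each of the following cases.*

1. *$s=2$ and $N_2(y)=\|y\|^4/8$.*
2. *$s=3$ and $N_2(y)=\|y\|^4/5$.*
3. *$s=3$, $k\ge8$, and the distribution is uniform over the three bases $\{e_i,(e_j\pm e_l)/\sqrt2\}$ with $\{i,j,l\}=\{1,2,3\}$.*
4. *$s=4$, and the distribution is uniform over the three bases formed, up to sign, by the vertices $\pm e_i$ and $\frac12(\pm1,\pm1,\pm1,\pm1)$ of the 24-cell.*

*Proof of Theorem 1.4.* For the example, let $x$ be a suitably scaled uniform vertex of the 24-cell. It is sign-symmetric, and
$$\frac{\mathbb E\,x_1^hx_2^h}{\mathbb E\,x_1^k}=\frac{16\cdot2^{-k}}{2+16\cdot2^{-k}}=\tau_k .$$
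The reflection $B$ along $\frac12(1,1,1,1)$ has entries $\pm\frac12$ and permutes the vertices. Hence $Bx$ and $x$ have the same distribution.

For identifiability, let $y=Ax$. Niceness gives $\mathbb E\langle y,u\rangle^k\ge\sum_i\langle a_i,u\rangle^k$, so the $k$-th moments determine the column span. Restrict to this span. The group $\mathcal G$ of linear maps that preserve the $k$-th moments of $y$ is compact, because their transposes preserve the norm $(\mathbb E\langle y,u\rangle^k)^{1/k}$. Choose an inner product in which $\mathcal G$ is orthogonal.

The group contains $ADA^{-1}$ and $BDB^{-1}$ for all diagonal sign matrices $D$. The columns of each dictionary are therefore orthogonal in the new inner product. Rescale them to orthonormal bases $(a_i)$ and $(b_j)$. The reflections along all these vectors lie in $\mathcal G$.

Call an orthonormal family *good* if any two of its members satisfy
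$$\mathbb E\,\langle w,y\rangle^h\langle w',y\rangle^h\le\tau\big(\mathbb E\langle w,y\rangle^k\;\mathbb E\langle w',y\rangle^k\big)^{1/2}. \tag{8.1}$$
This condition is insensitive to scaling, so both bases are good. So are their subfamilies and all images under $\mathcal G$. Summing (8.1) over pairs and using the AM–GM inequality gives $\mathbb E_yN_h\le\tau\frac{s-1}2\mathbb E_yP_h$ for any distribution over good bases of an $s$-dimensional subspace. Consequently, any case of Proposition 8.1 realized by good bases forces $\tau\ge\tau_k$.

Suppose that some $b\in\{b_j\}$ is not parallel to any $a_i$. After relabeling and changing signs, $b$ has positive coordinates on $a_1,\dots,a_s$, where $s\ge2$, and no other coordinates. Let $H$ be the closed group generated by the reflections along $a_1,\dots,a_s$ and $b$. It acts irreducibly on their span: an invariant subspace is a coordinate subspace, and the reflection along $b$ has no zero off-diagonal entry.

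*The group is infinite.* Then $H=O(s)$, so every rotation of $\{a_1,a_2\}$ in its plane is good. Case 1 applies.

*The group is finite and $s\ge3$.* The squares of the coordinates of $b$ sum to 1. By irrationality, $\phi/2$ and $1/(2\phi)$ occur equally often. This leaves three possibilities, up to order.

- If $b=(\frac\phi2,\frac12,\frac1{2\phi})$, then $H$ is icosahedral. Averaging the basis over $H$ gives case 2.
- If $b=(\frac12,\frac12,\frac12,\frac12)$, then $H$ permutes the three bases of the 24-cell transitively. This gives case 4.
- If $b=(\frac1{\sqrt2},\frac12,\frac12)$, choose coordinates with $a_1=e_1$ and $a_{2,3}=(e_2\pm e_3)/\sqrt2$. Then $b=(e_1+e_2)/\sqrt2$, and $H$ is the group of signed permutations. For $k\ge8$ this gives case 3.

In the last possibility with $k=4$, put $t=\mathbb Ey_1^2y_2^2/\mathbb Ey_1^4$. Applying (8.1) to the pairs $(a_2,a_3)$ and $(a_1,a_2)$ gives
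$$\tau\ge\max\Big\{\frac{1-t}{1+3t},\ t\sqrt{\frac2{1+3t}}\Big\}\ge\frac13=\tau_4 .$$

*The group is finite and $s=2$.* Then $H$ is dihedral, and its rotation subgroup has even order at least 4. For a unit vector at angle $\psi$ we have $y_1^2y_2^2=(1-\cos4\psi)/8$. If the order is at least 6, averaging over the rotations gives case 1. If it is 4, then $b=(a_1+a_2)/\sqrt2$.

It remains to treat the situation in which every $b_j$ has the form $\pm a_i$ or $(\pm a_i\pm a_l)/\sqrt2$, and one of them is $(a_1+a_2)/\sqrt2$. Some other $b_j$ involves $a_1$, and orthogonality forces it to be $\pm(a_1-a_2)/\sqrt2$. We obtain two good bases of one plane at an angle of $45^\circ$. The uniform distribution on these two bases gives case 1.

Every possibility forces $\tau\ge\tau_k$. So for $\tau<\tau_k$ the two dictionaries determine the same lines, and their unit columns agree up to sign and order. ∎

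*Proof of Proposition 8.1.* First let $k=4$. For unit $y$, the value of $N_2$ in cases 1, 2 and 4 is $\frac18$, $\frac15$ and $\frac14$, the last by direct expansion. The claim then holds with equality. From now on let $h\ge4$.

In cases 1–3, assume $\|y\|=1$. Then $P_h\le P_4$, and log-convexity of moments gives $N_h\ge N_4(N_4/N_2)^{(h-4)/2}$. Since $\tau_k<4^{4-h}/32$, it suffices to prove
$$N_4\ge N_2/16,\qquad N_4\ge\tfrac{s-1}{64}P_4 . \tag{8.2}$$

*Case 1.* Here $N_4\ge N_2^2=1/64$, which gives (8.2).

*Case 2.* For a single basis, let $n_j$ and $p_j$ be the sums that define $N_j$ and $P_j$. Then $n_2^2\le3n_4$, and so
$$p_4=(1-2n_2)^2-2n_4\le1-4n_2+10n_4 .$$
Averaging gives $N_4\ge1/75$ and $P_4\le\frac15+10N_4\le25N_4$. These bounds imply (8.2).

*Case 3.* Put $q=y_1^2y_2^2+y_1^2y_3^2+y_2^2y_3^2\in[0,\frac13]$. Expanding gives
$$3N_2=\frac{1+q}2,\qquad 3N_4=\frac{(1-3q)^2}8+q^2+y_1^2y_2^2y_3^2\ge\frac1{17}.$$
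Thus $\frac16\le N_2\le\frac29$ and $N_4\ge\frac1{51}$. Since $p_4=p_2^2-2n_4\le p_2-2n_4$, we also get $P_4\le\frac23-\frac2{51}=\frac{32}{51}$. These bounds imply (8.2).

*Case 4.* The symmetries of the 24-cell permute the three bases and act transitively on the vertices. After scaling, we may therefore assume that $y=(1,t_1,t_2,t_3)$ with $t_i\ge0$, and that $1$ is the largest inner product of $y$ with a vertex. This implies $t_1+t_2+t_3\le1$.

Put $T=\sum_it_i^2$, and let $S=\sum_i\pm t_i$ with independent random signs. Since $|S|\le1$ and its odd moments vanish, $\mathbb E(1+S)^k\le1+2^{k-1}T$. Hence
$$3P_h=1+\sum_it_i^k+2^{3-k}\,\mathbb E(1+S)^k\le1+2^{3-k}+4T+\sum_it_i^k . \tag{8.3}$$

The two non-standard bases contribute twelve products of pairs of coordinates. These products are $X/4$, where $X$ ranges over the numbers
$$(1\pm t_i)^2-(t_j\pm t_l)^2,$$
with three choices of $i$ and independent signs. Let $X$ be uniform among them. The mean of $1+t_i^2-(t_j\pm t_l)^2$ over its sign is $m_i=1-T+2t_i^2$. By Jensen's inequality,
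$$\mathbb EX^4\ge\tfrac13\sum_i\big(m_i^4+24\,t_i^2m_i^2\big).$$

The average of the $m_i$ is $1-T/3$, so $\frac13\sum_im_i^4\ge1-\frac43T$. Hölder's inequality and $\sum_it_i\le1$ give $\sum_it_i^4\ge T^3$. Therefore
$$\sum_it_i^2m_i\ge T(1-T+2T^2)\ge\tfrac78T,$$
and Cauchy–Schwarz gives $\sum_it_i^2m_i^2\ge\frac{49}{64}T$. Altogether,
$$\mathbb EX^4\ge1+\big(\tfrac{49}8-\tfrac43\big)T\ge1+4T .$$

Since $h\ge4$, it follows that $\mathbb EX^h\ge1+4T$. Including the standard basis, we obtain
$$3N_h\ge12\cdot2^{-k}(1+4T)+\sum_it_i^h .$$
Finally, $\frac32\tau_k=12\cdot2^{-k}/(1+2^{3-k})\le1$ and $t_i^k\le t_i^h$. Comparison with (8.3) gives $N_h\ge\frac32\tau_kP_h$. ∎

## References

[ABFM14] B. Alexeev, A. S. Bandeira, M. Fickus and D. G. Mixon. Phase retrieval with polarization. *SIAM J. Imaging Sci.* 7 (2014).

[AGM14] S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*, 2014.

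[BKS15] B. Barak, J. A. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

[EP77] M. L. Eaton and M. D. Perlman. Generating O(n) with reflections. *Pacific J. Math.* 73 (1977).

[FM12] M. Fickus and D. G. Mixon. Numerically erasure-robust frames. *Linear Algebra Appl.* 437 (2012).

[HLW06] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43 (2006).

[Hum90] J. E. Humphreys. *Reflection Groups and Coxeter Groups.* Cambridge University Press, 1990.

[JEG16] A. Jung, Y. C. Eldar and N. Görtz. On the minimax risk of dictionary learning. *IEEE Trans. Inform. Theory* 62 (2016).

[Kas77] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).

[LV10] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56 (2010).

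[MSS16] T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016. Theorem numbers refer to the arXiv version.

[MZ24] G. Mesters and P. Zwiernik. Non-independent components analysis. *Ann. Statist.* 52 (2024).

[O'D14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[Pen26] G.-J. Peng. Honest physical-support inference after latent dictionary learning: collision singularities and minimax resolution. arXiv:2607.16813, 2026.

[SWW12] D. A. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.
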